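\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\newtheorem{theorem}{Theorem}

\title{A Short Proof via Intervals of the Shortest Path Theorem for Freshness-Aware Content Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the cache scheduling problem of Ahani and Yuan, in which downloading cost is traded against age of information (AoI). Their solution method rests on the theorem that the single-content subproblem of column generation is a polynomially solvable shortest path problem. The existing proofs use a graph with a node for every pair of a time slot and an AoI value. We prove the theorem, with no added assumption, without any AoI states. Once the variables are grouped by the slot of download, the constraints say exactly that the lifetimes of the cached copies are disjoint intervals. For $T$ slots, a family of such intervals is a path on the nodes $0,\dots,T$. The resulting algorithm is a classical interval recursion with $O(T^2)$ arithmetic operations, the same order as before.
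\end{abstract}

\section{Introduction}
A cache at a base station relieves the backhaul, but the copies that it holds grow stale, and refreshing them loads the backhaul again. Ahani and Yuan \cite{AY19} modeled this trade-off, with staleness measured by age of information (AoI), as the update-enabled caching problem (UECP). They showed that UECP is $\mathcal{NP}$-hard, and approached it by column generation and rounding. The method needs the optimum of one integer linear program (ILP) per content in every iteration. The central result behind it \cite[Theorem~2]{AY19} is that this ILP reduces to a shortest path computation of polynomial complexity. That theorem is the subject of the present paper.

The proof in \cite{AY19} creates a node for every slot and every AoI value, and lists the transitions between these nodes. The work in \cite[Theorem~3]{AY21} applies the same construction to caching with recommendation, and the work in \cite[Theorem~2]{YDZY22} enlarges it for multiple cells and deadlines. The shortest argument that we know of is \cite[Theorem~6]{AYS22}, given for a closely related model. It routes evictions and updates through one collection node per slot. However, it retains the AoI nodes, and it draws on the proof of an earlier lemma about network flows.

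Intervals, on the other hand, are a classical tool. Recursion on the start of the last interval goes back to Wagner and Whitin \cite{WW58} in lot sizing, and selecting disjoint intervals of optimal weight is a textbook problem \cite[Section~6.1]{KT06}. The studies in \cite{CWMX12,BBH17} describe offline caching without AoI by the intervals between requests. In \cite{LLZHJ22}, dynamic programming gives an offline benchmark for updating a single item with AoI cost. We claim none of these techniques. Our observation is that the ILP of \cite{AY19} already is an interval selection problem, up to a renaming of its variables. The contributions are the following.
\begin{itemize}
\item We give a short and self-contained proof of \cite[Theorem~2]{AY19}. It uses $T+1$ nodes for $T$ slots, two kinds of arcs, and no auxiliary lemma. No sign or monotonicity condition is placed on the AoI costs or the dual values.
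\item We show that the same graph handles the variable fixings used for rounding in \cite{AY19}, as well as the subproblem of \cite[Theorem~3]{AY21}.
\end{itemize}
For completeness we also prove the hardness result \cite[Theorem~1]{AY19}. That proof is a condensed form of the original reduction and is not new.

\section{System Scenario and Problem Formulation}

\subsection{System Scenario}
The model is that of \cite{AY19}. There are time slots $\mathcal{T}=\{1,\dots,T\}$, contents $\mathcal{F}=\{1,\dots,F\}$, and a cache of capacity $S$. Content $f$ has size $l_f$ and is requested $m_{tf}$ times in slot $t$. Delivering a unit of data to a user costs $c_b$ from the cache and $c_s>c_b$ from the server. Bringing a unit into the cache costs $c_s-c_b$.

A copy downloaded in slot $s$ has AoI $t-s$ in slot $t$. A request served by a copy of AoI $i\ge1$ incurs the penalty $\lambda p_f(i)$, where $\lambda$ is a weight. A fresh copy incurs no penalty, so we put $p_f(0)=0$. All data are rational and listed explicitly. We write $[s,t]$ for the interval $\{s,\dots,t\}$, where $1\le s\le t\le T$.

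\subsection{Cost Model}
The binary variable $x_{tf}$ indicates that content $f$ is cached in slot $t$. The binary variable $a_{tfi}$, $0\le i<t$, indicates that it is cached with AoI $i$. The delivery, updating, and AoI costs of content $f$ add up to
\begin{equation}\label{eq:cost}
\begin{aligned}
C_f=\sum_{t=1}^{T}\Big[\,&l_fm_{tf}\big(c_bx_{tf}+c_s(1-x_{tf})\big)\\
&+l_f(c_s-c_b)a_{tf0}+\lambda m_{tf}\sum_{i=0}^{t-1}p_f(i)a_{tfi}\Big].
\end{aligned}
\end{equation}

\subsection{Problem Formulation}
Three groups of constraints describe the AoI of content $f$. For $t\in\mathcal{T}$ and $1\le i<t$, they read
\begin{subequations}\label{eq:age}
\begin{align}
\textstyle\sum_{j=0}^{t-1}a_{tfj}&=x_{tf},\label{eq:one}\\
a_{tfi}&\ge x_{tf}+a_{(t-1)f(i-1)}-a_{tf0}-1,\label{eq:forward}\\
a_{tfi}&\le a_{(t-1)f(i-1)}.\label{eq:back}
\end{align}
\end{subequations}
UECP asks for binary $\bm{x}$ and $\bm{a}$ that minimize $\sum_fC_f$, subject to \eqref{eq:one} and \eqref{eq:forward} for all $f$, and to $\sum_fl_fx_{tf}\le S$ for all $t$. In \cite{AY19}, constraints \eqref{eq:back} are written only in the subproblem. The next theorem holds with or without them.

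\subsection{Complexity Analysis}
\begin{theorem}[\cite{AY19}]\label{thm:hard}
Solving UECP is $\mathcal{NP}$-hard, already for $T=1$.
\end{theorem}
\begin{proof}
Subset Sum asks whether some of the positive integers $l_1,\dots,l_F$ add up to a given integer $S$, and it is $\mathcal{NP}$-complete \cite{GJ79}. Use these numbers as the sizes and the capacity. Take $T=1$, $c_s=2$, $c_b=1$, and $m_{1f}=2$ for all $f$. Constraints \eqref{eq:age} reduce to $a_{1f0}=x_{1f}$, so the total cost is $4\sum_fl_f-\sum_fl_fx_{1f}$. As $\sum_fl_fx_{1f}\le S$, the optimum equals $4\sum_fl_f-S$ if and only if the answer is yes.
\end{proof}

\section{Reformulation of the Subproblem}\label{sec:reform}
Column generation assigns a dual value $\pi_t$ to the capacity of slot $t$, and a dual value $\beta_f$ to the requirement that content $f$ has one schedule. A schedule of least reduced cost is then sought through the subproblem \cite[(9)]{AY19}:
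\begin{equation}\label{eq:sp}
\begin{aligned}
(\mathrm{SP}_f)\quad\min\quad&C_f-\sum_{t=1}^{T}l_f\pi_tx_{tf}-\beta_f\\
\text{s.t.}\quad&\text{\eqref{eq:one}--\eqref{eq:back}},\quad x_{tf},a_{tfi}\in\{0,1\}.
\end{aligned}
\end{equation}
We allow $\pi_t$ and $\beta_f$ to be any rational numbers. From now on $f$ is fixed, and we write $l$, $m_t$, $p$, $\beta$, $x_t$, and $a_{t,i}$.

Let $G$ be the acyclic directed multigraph on the nodes $0,1,\dots,T$ with the following arcs.
\begin{itemize}
\item Each slot $t$ has a \emph{server arc} from $t-1$ to $t$, of weight $lm_tc_s$.
\item Each interval $[s,t]$ has a \emph{cache arc} from $s-1$ to $t$. Its weight is the price of downloading a copy in slot $s$ and using it through slot $t$:
\end{itemize}
\begin{equation}\label{eq:weight}
W_{s,t}=l(c_s-c_b)+\sum_{\tau=s}^{t}\big[lm_\tau c_b+\lambda m_\tau p(\tau-s)-l\pi_\tau\big].
\end{equation}

\section{Algorithm Design}

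\subsection{Solving the Subproblem}
The following is \cite[Theorem~2]{AY19}, with the graph and the running time made explicit.

\begin{theorem}\label{thm:main}
The feasible solutions of $\mathrm{SP}_f$ correspond one-to-one to the paths from $0$ to $T$ in $G$, and the objective value is the path length minus $\beta$. Thus a shortest path solves $\mathrm{SP}_f$. It is found in polynomial time, with $O(T^2)$ arithmetic operations.
\end{theorem}

\begin{proof}
Group the variables by the slot of download:
\[
I_s=\{t\in[s,T]: a_{t,t-s}=1\},\qquad s\in\mathcal{T}.
\]
Choosing a binary $\bm{a}$ is the same as choosing the sets $I_s\subseteq[s,T]$. Constraints \eqref{eq:back} say that $t\in I_s$ and $t>s$ imply $t-1\in I_s$, i.e., that $I_s$ is empty or an interval starting at $s$. Constraints \eqref{eq:one}, with $\bm{x}$ binary, say that the sets are disjoint and that $\bm{x}$ indicates their union. Constraints \eqref{eq:forward} add nothing. Their right-hand side is at most one, and is positive only if $t-1\in I_{t-i}$ and $t\in I_s$ for some $s<t$. Then $t-1\in I_s$, so $s=t-i$ and $a_{t,i}=1$.

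Hence a feasible solution is precisely a family of disjoint intervals. So is a path from $0$ to $T$: it takes the cache arc of each interval and the server arc of each uncovered slot. In \eqref{eq:sp}, an interval $[s,t]$ contributes $W_{s,t}$ and an uncovered slot $t$ contributes $lm_tc_s$, so the objective is the path length minus $\beta$.

Finally, the distances from node $0$ satisfy $D_0=0$ and
\begin{equation}\label{eq:dp}
D_t=\min\Big\{D_{t-1}+lm_tc_s,\ \min_{1\le s\le t}(D_{s-1}+W_{s,t})\Big\},
\end{equation}
and the minimizers trace a shortest path. Passing from $W_{s,t}$ to $W_{s,t+1}$ adds one summand, so $O(T^2)$ operations suffice. Each number computed is a sum of $O(T)$ products of at most three input numbers, and so has polynomial bit length.
\end{proof}

As an illustration, let $T=6$ and let the AoI values be $(0,1,0,\ast,0,1)$, where $\ast$ means not cached. The intervals are $[1,2]$, $[3,3]$, and $[5,6]$. The path is $0\to2\to3\to4\to6$, with a server arc from $3$ to $4$. The refresh in slot $3$ needs no rule of its own, as it is just one interval following another.

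\subsection{Fixed Decisions and Other Objectives}
The rounding algorithm of \cite{AY19} solves $\mathrm{SP}_f$ again after fixing some of the $x_t$. A path crosses slot $t$ by exactly one arc, and $x_t=1$ if and only if this is a cache arc. To impose $x_t=1$, we therefore delete the server arc of $t$. To impose $x_t=0$, we delete the cache arcs of all intervals containing $t$. Theorem~\ref{thm:main} then holds for the restricted problem and the remaining graph.

The correspondence between solutions and paths does not involve the objective. For any linear objective $\sum_tb_tx_t+\sum_{t,i}d_{t,i}a_{t,i}$, give the server arcs weight zero and put $W_{s,t}=\sum_{\tau=s}^{t}(b_\tau+d_{\tau,\tau-s})$. An upper limit $A$ on the AoI is imposed by deleting the cache arcs with $t-s>A$. These two changes give \cite[Theorem~3]{AY21}.

\section{Comparison with Earlier Proofs}
Table~\ref{tab:compare} compares the two graphs for $\mathrm{SP}_f$. The seven arc rules of \cite{AY19} are one for the source, two for an uncached state, three for a cached state, and one for the destination.

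\begin{table}[ht]
\centering
\caption{The graphs used in the two proofs.}
\label{tab:compare}
\begin{tabular}{lcc}
\toprule
 & Proof in \cite{AY19} & This paper\\
\midrule
Nodes & $T(T+3)/2+3$ & $T+1$\\
Nodes for $T=24$ & $327$ & $25$\\
A node records & slot, status, AoI & slot\\
Arc rules & $7$ & $2$\\
\bottomrule
\end{tabular}
\end{table}

Three parts of the earlier argument are no longer needed. First, there are no AoI states, and hence no case analysis of adding, keeping, refreshing, and evicting a content. Second, the objective is not rewritten as a constant minus savings, because the arc weights are the terms of \eqref{eq:sp} as they stand. Third, no separate translations from solutions to paths and back are required, because the sets $I_s$ are the variables themselves. The first paragraph of our proof also checks every constraint of the ILP, a step that \cite{AY19} leaves to the construction of the graph.

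The graph of \cite{AYS22} is the closest to $G$. Our nodes play the role of its collection nodes, and a cache arc stands for a whole passage through its AoI nodes. Our proof needs neither those $\Theta(T^2)$ nodes nor the flow lemma \cite[Lemma~3]{AYS22} that interprets them. All three graphs have $\Theta(T^2)$ arcs, so the gain is in the proof and not in the order of the running time.

\section{Conclusions}
We have given a short proof that the column generation subproblem of UECP is a polynomially solvable shortest path problem. Indexing the variables by the slot of download shows that the feasible schedules of a content are the families of disjoint intervals. The graph on $T+1$ nodes, the recursion, and the treatment of fixed decisions all follow from this description.

\end{document}
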